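# A multiscale forward algorithm for pseudo-monotone variational inequalities on Hadamard manifolds, with a curvature-free operation count in the unconstrained case

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider solvable variational inequalities on a finite-dimensional Hadamard manifold, for a vector field that is pseudo-monotone and $\nu$-Hölder continuous on bounded sets. We give an algorithm whose iterates converge to a solution and which needs no problem constant other than a positive lower bound for $\nu$. Without constraints it is fully explicit. It reaches residual $\varepsilon$ after $O(\varepsilon^{-2/\nu})$ field evaluations, exponential maps and inverse exponential maps in total. This is the order known for the Euclidean extragradient method, and the bound contains neither the curvature nor the dimension. With constraints, the same order holds up to a factor $\log\log(1/\varepsilon)$ in the number of forward steps. That bound is curvature-free for an implicit forward step, and contains one curvature term for the projected step. For Lipschitz fields with an error bound, convergence is $R$-linear. We also show that four recent adaptive extragradient algorithms can fail to converge on the hyperbolic plane under their stated assumptions.

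**Keywords** Variational inequality · Hadamard manifolds · Pseudo-monotone vector field · Explicit algorithm · Curvature-free complexity

**Mathematics Subject Classification (2010)** 47J20 · 49J40 · 90C33

## 1 Introduction

The purpose of this paper is to solve pseudo-monotone variational inequality problems (VIPs) on Hadamard manifolds by simple steps, and to bound the number of these steps. In Euclidean space this is achieved by the extragradient method and its variants [3–6]. Their analysis expands the squared distance to a solution to second order. Under negative curvature the second-order term grows with the curvature and with the distance. Existing complexity bounds therefore tend to contain a geometric factor, or to leave the cost of certain subproblems uncounted. We show that pseudo-monotonicity offers another route.

### 1.1 Our contributions

Our starting point is the work of Tan, Chen, Li and Ou [1], which states convergence theorems for five adaptive extragradient algorithms with pseudo-monotone Lipschitz fields. We assume that a solution exists and that the field is pseudo-monotone and $\nu$-Hölder continuous on bounded sets. Let $D$ be the initial distance to the solution set and let $s_0$ be a length chosen by the user. Let $H$ be a Hölder constant on a ball specified in Section 3. The implied constants below depend only on a given lower bound for $\nu$.

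(i) Our algorithm converges to a solution on every Hadamard manifold. It does not use $H$, $D$ or a curvature bound (Theorem 3.1).

(ii) Without constraints it finds $g$ with $\|Bg\|\le\varepsilon$, for any $0<\varepsilon\le Hs_0^\nu$, using
$$O\big((D+s_0)^2(H/\varepsilon)^{2/\nu}\big)$$
field evaluations, exponential maps and inverse exponential maps. No subproblem is left uncounted, and there is no logarithmic factor (Corollary 3.1).

(iii) With constraints, the number of field evaluations has the same order in $\varepsilon$, and the number of forward steps has an extra doubly logarithmic factor. These bounds are curvature-free for the implicit step of [1, Algorithm 3.5, Step 1]. For metric projections they contain a term involving a local curvature bound (Theorem 3.2).

(iv) For Lipschitz fields, an error bound implies $R$-linear convergence in terms of the number of field evaluations. This condition is weaker than strong pseudo-monotonicity (Theorem 3.3).

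The descent inequalities stated in [1] would give a bound like (ii) for Lipschitz fields, but they are not valid on curved manifolds. Section 4 gives a counterexample to [1, Theorems 3.1–3.4] and another to the inequality on which [1, Theorem 3.5] rests. Our proofs use no result of [1].

### 1.2 Background and organization

Let $C$ be a nonempty closed convex subset of a Hadamard manifold $\mathcal X$, let $B\colon C\to T\mathcal X$ be a vector field, and write $E$ for the exponential map. Németh [2] introduced the problem
$$\text{find } u^*\in C \text{ such that } \langle Bu^*,E_{u^*}^{-1}u\rangle\ge0\quad(\forall u\in C). \tag{1.1}$$
In Euclidean space, Dang and Lan [6] showed that the extragradient method reaches residual $\varepsilon$ in $O(\varepsilon^{-2/\nu})$ iterations, under a condition weaker than pseudo-monotonicity. This is our benchmark. Asymptotic convergence of extragradient-type methods on Hadamard manifolds is studied in [1, 7–10]. Kristály et al. [11] pointed out that several Euclidean convexity arguments do not carry over to this setting.

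Rates for explicit Riemannian extragradient methods were proved by Zhang, Zhang and Sra [12] for convex-concave problems and by Hu et al. [13] for monotone fields. With curvature in $[-\kappa^2,0]$, these rates involve the factor $\kappa D\coth(\kappa D)$. Cai et al. [14] obtained a curvature-independent linear rate for the forward method under strong monotonicity. For convex minimization and convex-concave problems, Martínez-Rubio, Roux and Pokutta [15, 16] reached the Euclidean number of gradient evaluations up to logarithms. Their methods solve subproblems which, as they note, may be hard, and [15] asks for an efficient method with the same guarantees. Result (ii) is an answer to the analogous question for unconstrained pseudo-monotone problems. It does not give the faster rates sought there for convex problems.

Our method restricts (1.1) to small balls. Minimization over balls appears in Carmon et al. [17] and in the ball-proximal method of Gruntkowska et al. [18], which Babu et al. [19] extended to Hadamard manifolds. Martínez-Rubio and Pokutta [20] used balls to limit geometric factors. Our acceptance test is a relative error criterion in the sense of Solodov and Svaiter [21], and square-summable relative errors are used on manifolds in [15].

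What we add is a recursion over radii. A pseudo-monotone problem restricted to a ball has a solution that serves as a reference point for all work inside that ball. A forward step therefore has to be accurate only relative to a nearby point. The recursion is arranged so that the total loss over all scales is bounded.

Section 2 collects the geometric tools. Section 3 presents the algorithm, its complexity and the linear rate. Section 4 contains the two examples, and Section 5 concludes.

## 2 Notation and terminology

Throughout, $\mathcal X$ is a finite-dimensional Hadamard manifold with distance $d$. Parallel transport from $y$ to $z$ along the geodesic is denoted by $\mathrm{PT}_{z,y}$. The following facts are standard [22, 23]. Closed balls are compact and convex. For $x,y,z,q\in\mathcal X$ and $t\in[0,1]$,
$$d^2(x,z)+d^2(z,q)-2\langle E_z^{-1}x,E_z^{-1}q\rangle\le d^2(x,q), \tag{2.1}$$
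$$\langle E_z^{-1}x,E_z^{-1}q\rangle+\langle E_q^{-1}x,E_q^{-1}z\rangle\ge d^2(z,q), \tag{2.2}$$
$$d^2\big(E_y(tE_y^{-1}x),q\big)\le(1-t)d^2(y,q)+t\,d^2(x,q)-t(1-t)d^2(x,y). \tag{2.3}$$
The gradient of $\frac12d^2(\cdot,u)$ at $z$ is $-E_z^{-1}u$. If the sectional curvatures along the geodesic from $u$ to $z$ are at least $-\kappa^2$, the Hessian comparison theorem places the eigenvalues of its Hessian at $z$ in $[1,\,1+\kappa d(z,u)]$.

For $z\in C$, define the normal cone and the residual by
$$N_C(z):=\{v\in T_z\mathcal X:\langle v,E_z^{-1}q\rangle\le0\ \ \forall q\in C\},\qquad \operatorname{res}(z):=\min_{v\in N_C(z)}\|Bz+v\|.$$
Thus $z$ solves (1.1) exactly when $\operatorname{res}(z)=0$. If $C=\mathcal X$, then $\operatorname{res}(z)=\|Bz\|$. The metric projection $z=\mathbf{Pj}_C(u)$ satisfies $E_z^{-1}u\in N_C(z)$ [24].

**Definition 2.1** The vector field $B$ is called

(i) *pseudo-monotone* if $\langle Bq,E_q^{-1}z\rangle\ge0$ implies $\langle Bz,E_z^{-1}q\rangle\le0$, for all $q,z\in C$;

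(ii) *$\mu$-strongly pseudo-monotone* if the same premise implies $\langle Bz,E_z^{-1}q\rangle\le-\mu d^2(z,q)$;

(iii) *$\nu$-Hölder with constant $H$* on $Q\subset C$ if $\|\mathrm{PT}_{z,y}By-Bz\|\le Hd(y,z)^\nu$ for all $y,z\in Q$.

**Lemma 2.1** ([2]) *The variational inequality for a continuous vector field on a nonempty compact convex subset of $\mathcal X$ has a solution.*

For $x\in C$ and $r\ge0$, put
$$Q(x,r):=\{z\in C:d(x,z)\le r\},\qquad M(x,r):=\{q\in C:\langle Bz,E_z^{-1}q\rangle\le0\ \ \forall z\in Q(x,r)\}.$$
If $B$ is pseudo-monotone, then $M(x,r)$ contains every solution of (1.1) and every solution of the problem restricted to $Q(x,r)$. Also, $Q(y,\rho)\subset Q(x,r)$ implies $M(x,r)\subset M(y,\rho)$.

The next lemma is a version for vector fields of the basic estimate for the ball-proximal method [18, 19].

**Lemma 2.2** *Let $B$ be continuous and pseudo-monotone, let $r>0$, and let $q\in M(x,r)\setminus Q(x,r)$. Then there is $z^*\in M(x,r)\cap Q(x,r)$ with*
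$$d(x,z^*)=r,\qquad d^2(z^*,q)\le d^2(x,q)-r^2. \tag{2.4}$$

*Proof* For $\lambda>0$, let $z_\lambda$ solve the variational inequality on $Q(x,r)$ for the field $z\mapsto Bz-\lambda E_z^{-1}q$. Let $\eta\colon[0,1]\to C$ be the geodesic from $z_\lambda$ to $q$. If $\eta(t)\in Q(x,r)$ for some $t>0$, testing with $\eta(t)$ gives
$$0\le\langle Bz_\lambda,E_{z_\lambda}^{-1}q\rangle-\lambda d^2(z_\lambda,q)<0,$$
which is impossible. Hence $d(x,\eta(t))>r$ for all $t>0$. It follows that $d(x,z_\lambda)=r$. Differentiating $d^2(x,\eta(t))$ at $t=0$ gives $\langle E_{z_\lambda}^{-1}x,E_{z_\lambda}^{-1}q\rangle\le0$. By (2.1), $z_\lambda$ satisfies (2.4).

Let $z^*$ be a cluster point of $z_\lambda$ as $\lambda\downarrow0$. It satisfies (2.4) and solves the problem for $B$ on $Q(x,r)$. So it lies in $M(x,r)$. $\square$

The radial retraction onto the ball of radius $b>0$ about $x$ is
$$\pi_{x,b}(y):=\begin{cases}y,& d(x,y)\le b,\\ E_x\big(b\,E_x^{-1}y/d(x,y)\big),& d(x,y)>b.\end{cases}$$

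**Lemma 2.3** *Let $0<\rho<r$, let $q,y\in Q(x,r)$, and put $y':=\pi_{x,r-\rho}(y)$. Define $\Phi(z):=d^2(z,q)+r^2-d^2(x,q)$. Then $y'\in C$, $Q(y',\rho)\subset Q(x,r)$, and*
$$\Phi(y')\le\max\{\Phi(y),\,2\rho r\}.$$

*Proof* The first two claims follow from convexity and the triangle inequality. For the third, assume $y'\ne y$. Then $y'=E_y(tE_y^{-1}x)$ with $(1-t)d(x,y)=r-\rho$. Therefore $(1-t)d^2(x,y)\ge(r-\rho)^2\ge r^2-2\rho r$, and (2.3) yields
$$\Phi(y')\le(1-t)\Phi(y)+t\big(r^2-(1-t)d^2(x,y)\big)\le(1-t)\Phi(y)+2t\rho r.\qquad\square$$

## 3 Main results

We work under the following conditions.

(C1) The solution set $\Gamma$ of VIP (1.1) is nonempty.

(C2) The set $C\subset\mathcal X$ is nonempty, closed and convex.

(C3) The field $B$ is pseudo-monotone on $C$ and, for some $\nu\in(0,1]$, is $\nu$-Hölder on each bounded subset of $C$.

The algorithm is given a number $\nu_0\in(0,\nu]$. For Lipschitz fields any $\nu_0\in(0,1]$ will do. Set
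$$\alpha:=\frac1{2\nu_0},\qquad\beta:=1+\frac{3\alpha}2,\qquad a:=4\beta,\qquad\theta:=\frac1{2a+1}.$$
The letter $c$ denotes positive constants that depend only on $\nu_0$ and may change from line to line.

### 3.1 A multiscale forward algorithm

A *forward step* of size $h>0$ from $y\in C$ produces a point $z\in C$ and a vector $v\in N_C(z)$. One of the following three versions is fixed for the whole run.

(F1) If $C=\mathcal X$, take $z:=E_y(-hBy)$ and $v:=0$.

(F2) Take $z\in C$ such that $v:=E_z^{-1}y-h\,\mathrm{PT}_{z,y}By$ belongs to $N_C(z)$.

(F3) Take $z:=\mathbf{Pj}_C(u)$ and $v:=E_z^{-1}u$, where $u:=E_y(-hBy)$.

Versions (F2) and (F3) are the first steps of Algorithms 3.5 and 3.1 of [1], respectively. Both reduce to (F1) when $C=\mathcal X$. With each forward step we associate
$$\ell:=d(y,z),\qquad w:=Bz+v/h,\qquad e:=hw-E_z^{-1}y. \tag{3.1}$$
Versions (F2) and (F3) use an arbitrary upper bound $\bar h>0$ on the step size. For (F1), we read $1/\bar h$ as $0$.

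The method has three layers. The first two work at a given scale $s>0$.

---

**Algorithm 3.1** The tested step $\mathrm{Step}(y,\rho,k)$

**Input:** $y\in C$, an integer $k\ge9$, and $\rho>0$ with $\rho k^\alpha\le s$.

**Step 1.** Choose a forward step from $y$ with $\ell\le\rho$, as follows.

- For (F1), use $h=\rho/\|By\|$, or $h=1$ if $By=0$.
- For (F2) and (F3), let $h_i:=2^{-i}\bar h\rho/s$, and let $I\ge0$ be the least integer with $h_I\|By\|\le\rho$. Write $\ell_i$ for the length of the step computed with size $h_i$. If $\ell_0\le\rho$, use $h_0$. Otherwise find by bisection an index $i\in\{1,\dots,I\}$ with $\ell_i\le\rho<\ell_{i-1}$, and use $h_i$.

**Step 2.** *Accept* and return the new point $z$ if
$$\ell\ge\rho/3\quad\text{and}\quad18\sqrt k\,\|e\|\le\ell. \tag{3.2}$$
Otherwise *reject* $z$.

---

**Algorithm 3.2** The recursive ball routine $\mathrm{Ball}(x,r,n)$

**Input:** $x\in C$, $r>0$ and an integer $n\ge10$.

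**Initialization:** Set $y:=x$ and $\gamma:=\big(2+\max\{0,\lceil\log_2(r/s)\rceil\}\big)^{-2}$.

**Step 1.** For $k=9,\dots,n-1$, put
$$\rho_k:=\frac{3(1+\gamma)r}{\sqrt{k(k+1)}},\qquad n_k:=\frac{49k}{\gamma^2},$$
and make one of the following passes.

- If $\rho_kk^\alpha>s$, set $y:=\mathrm{Ball}(\pi_{x,r-\rho_k}(y),\rho_k,n_k)$.
- Otherwise repeat $y:=\mathrm{Step}(\pi_{x,r-\rho_k}(y),\rho_k,k)$ eighteen times.

**Step 2.** Return $y$. The call is then *completed*.

A rejection at any depth *interrupts* all running calls at once.

---

**Algorithm 3.3** The multiscale forward algorithm

**Initialization:** Take $x_0\in C$ and $s_0>0$, and set $m=0$.

**Step 1** (stage $m$). Use the scale $s=s_m:=2^{-m}s_0$ and put $u_1:=x_m$. For $j=1,2,\dots$, compute
$$u_{j+1}:=\mathrm{Ball}(u_j,\ j^as_m,\ 144j^2)$$
until a call is interrupted.

**Step 2.** Let $J_m$ be the number of these calls that were completed. Let $g_m$ be the rejected point and put $x_{m+1}:=u_{J_m+1}$. Increase $m$ by one and return to Step 1.

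---

**Remark 3.1** The outputs are the rejected points $g_m$. We will see that completed calls make progress toward $\Gamma$, while a rejection can occur only at a point of small residual. Since $\gamma\le1/4$, we have
$$\rho_k\le4r/k<r/2. \tag{3.3}$$
By Lemma 2.3, each ball $Q(y',\rho_k)$ used by $\mathrm{Ball}(x,r,n)$ lies in $Q(x,r)$. Hence all points accepted or rejected during this call lie in $Q(x,r)$.

We need five lemmas before the convergence theorem. The first two concern a single step. For $H,\kappa,G\ge0$, write
$$\omega(\tau):=H\tau^\nu+\kappa G\tau .$$
The function $\omega$ is nondecreasing, $\omega(\tau)/\tau$ is nonincreasing, and $\omega(\lambda\tau)\le\lambda^\nu\omega(\tau)$ for $0\le\lambda\le1$.

**Lemma 3.1** *A forward step always exists, and $\ell\le h\|By\|$. Suppose that $B$ is $\nu$-Hölder with constant $H$ on $Q(y,h\|By\|)$. For (F1) and (F2), put $\kappa=0$. For (F3), suppose that $\|By\|\le G$ and that the sectional curvatures on the ball of radius $h\|By\|$ about $y$ are at least $-\kappa^2$. Then*
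$$\|e\|\le h\,\omega(\ell). \tag{3.4}$$

*Proof* Version (F1) is a special case of (F2). For (F2), take $b>h\|By\|$ and apply Lemma 2.1 to the field $z\mapsto h\,\mathrm{PT}_{z,y}By-E_z^{-1}y$ on $Q(y,b)$. Testing the resulting inequality with $y$ gives $\ell^2\le h\|By\|\ell$. So $z$ is interior to the ball and therefore satisfies (F2). The same test bounds $\ell$ for every solution of (F2). Finally, $e=h(Bz-\mathrm{PT}_{z,y}By)$, which gives (3.4).

For (F3), inequality (2.1) gives $d^2(u,z)+\ell^2\le h^2\|By\|^2$. Let $\eta\colon[0,1]\to C$ be the geodesic from $y$ to $z$. By convexity of balls, $d(\eta(t),u)\le h\|By\|$, and the geodesic from $u$ to $\eta(t)$ stays within $h\|By\|$ of $y$. The covariant derivative of $E_{\eta(t)}^{-1}u$ is $-A_t\eta'(t)$, where $A_t$ is the Hessian of $\frac12d^2(\cdot,u)$. Hessian comparison gives $\|A_t-\mathrm{Id}\|\le\kappa hG$. Integrating along $\eta$ and using $\eta'(1)=-E_z^{-1}y$, we obtain
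$$\|v+h\,\mathrm{PT}_{z,y}By-E_z^{-1}y\|\le\kappa hG\ell .$$
The vector $e$ is the sum of the vector on the left and $h(Bz-\mathrm{PT}_{z,y}By)$. This proves (3.4). $\square$

In particular $\ell_I\le\rho$, so the bisection in Algorithm 3.1 is well defined.

**Lemma 3.2** *Let $z$ be the point produced by $\mathrm{Step}(y,\rho,k)$.*

*(i) If $z$ is accepted, $q\in M(y,\rho)$ and $d(y,q)\le\rho\sqrt{k+1}$, then $d^2(z,q)\le d^2(y,q)-\rho^2/18$.*

*(ii) If $z$ is rejected and the assumptions of Lemma 3.1 hold for all sizes tried, then $\operatorname{res}(z)\le19\,\omega(s)+s/\bar h$.*

*Proof* (i) Since $z\in Q(y,\rho)$ and $v\in N_C(z)$, we have $\langle w,E_z^{-1}q\rangle\le0$. Since $k\ge9$ and $\rho\le3\ell$,
$$d(z,q)\le\rho(\sqrt{k+1}+1)\le\tfrac32\rho\sqrt k\le\tfrac92\ell\sqrt k .$$
By (3.1) and (3.2), $\langle E_z^{-1}y,E_z^{-1}q\rangle\le\|e\|\,d(z,q)\le\ell^2/4$. Now (2.1) gives $d^2(z,q)\le d^2(y,q)-\ell^2/2$, and $\ell^2/2\ge\rho^2/18$.

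(ii) By (3.1) and (3.4), $\operatorname{res}(z)\le\|w\|\le\ell/h+\omega(s)$. It remains to bound $\ell/h$.

Suppose that the second inequality in (3.2) fails. Using $\ell\le\rho\le k^{-\alpha}s$ and $\alpha\nu\ge1/2$, we get
$$\ell/h\le18\sqrt k\,\omega(k^{-\alpha}s)\le18\,\omega(s).$$

Suppose instead that $\ell<\rho/3$. For (F1), this forces $By=0$ and $\ell=0$. If $h=h_0$, then $\ell/h\le s/\bar h$. In the remaining case there is a step of size $2h$, with data $z',\ell',w',e'$, such that $\ell'>\rho>3\ell$. Put $\Delta:=d(z,z')$, so that $\frac23\ell'\le\Delta\le\frac43\ell'$. The definition of the normal cone and Hölder continuity give
$$\langle w,E_z^{-1}z'\rangle+\langle w',E_{z'}^{-1}z\rangle\le\omega(\Delta)\Delta .$$
Multiply by $2h$, and substitute $2hw=2E_z^{-1}y+2e$ and $2hw'=E_{z'}^{-1}y+e'$. By (2.2), the terms without $e$ and $e'$ add up to at least $\Delta^2-\ell\Delta$. Hence (3.4) yields
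$$\tfrac13\ell'\le\Delta-\ell\le2h\big(\omega(\Delta)+\omega(\ell)+\omega(\ell')\big)\le\tfrac{20}3h\,\omega(\ell').$$
So $1/h\le20\,\omega(\ell')/\ell'\le20\,\omega(\rho)/\rho$, and $\ell/h\le7\omega(\rho)\le7\omega(s)$. $\square$

The next lemma bounds the work of the recursion. It does not involve the manifold or the field.

**Lemma 3.3** *Let $t:=r/s\ge1$. Then the recursion tree of $\mathrm{Ball}(x,r,n)$ is finite. In total, the call makes at most $c\,(t^2+t^{3/2}n^\beta)$ calls of Algorithm 3.1 and radial retractions.*

*Proof* An interruption only reduces the work, so consider the full recursion tree, which depends only on $(t,n)$. A node $\mathsf v$ is a call with radius $t_{\mathsf v}s$ and integer parameter $n_{\mathsf v}$. Put
$$f(\mathsf v):=t_{\mathsf v}^{3/2}n_{\mathsf v}^\beta .$$
Every node satisfies $t_{\mathsf v}n_{\mathsf v}^\alpha\ge1$. For the root this follows from $t\ge1$. For other nodes it follows from $\rho_kk^\alpha>s$ and $n_k\ge k$. Hence $n_{\mathsf v}\le f(\mathsf v)$. A node directly makes at most $18n_{\mathsf v}$ tested steps and at most $18n_{\mathsf v}$ retractions. It therefore suffices to bound $\sum_{\mathsf v}f(\mathsf v)$.

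Call $i:=\lceil\log_2t_{\mathsf v}\rceil\in\mathbb Z$ the *level* of $\mathsf v$. Put $\gamma_i:=(2+\max\{i,0\})^{-2}$ and $P_i:=8(49\gamma_i^{-2})^\beta$. By (3.3), the children of $\mathsf v$ have level at most $i-1$. Since $\sum_{k\ge9}\frac9{k(k+1)}=1$, summing over the children $\mathsf u$ of $\mathsf v$ gives
$$\sum_{\mathsf u}t_{\mathsf u}^2\le(1+\gamma_i)^2t_{\mathsf v}^2. \tag{3.5}$$
Since $\beta\ge3/2$, inequality (3.3) also gives
$$\sum_{\mathsf u}f(\mathsf u)\le\sum_{k<n_{\mathsf v}}\Big(\frac{4t_{\mathsf v}}k\Big)^{3/2}\Big(\frac{49k}{\gamma_i^2}\Big)^\beta\le\frac{P_i}{\sqrt{n_{\mathsf v}}}\,f(\mathsf v). \tag{3.6}$$

Call $\mathsf v$ *light* if $n_{\mathsf v}<4P_i^2$. If $\mathsf v$ is not light, the right side of (3.6) is at most $f(\mathsf v)/2$. A light node of level $i\le0$ has $t_{\mathsf v}\ge(4P_0^2)^{-\alpha}$. So all light nodes have level at least $-i_0$, for some $i_0\ge0$ depending only on $\nu_0$.

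Fix $i\ge-i_0$, and let $\mathsf u$ be a node of level $l\ge i$. By (3.5) and induction on $l$, the sum of $t_{\mathsf v}^2$ over the level-$i$ nodes in the subtree of $\mathsf u$ is at most $t_{\mathsf u}^2\prod_{i<l'\le l}(1+\gamma_{l'})^2$. Because $\sum_{l>-i_0}\gamma_l<\infty$, it follows that
$$\sum_{\mathsf v\text{ of level }i}t_{\mathsf v}^2\le c\,t^2\qquad(i\ge-i_0).$$
For a light node of level $i$, the right side of (3.6) is at most $P_i(4P_i^2)^\beta2^{(1-i)/2}t_{\mathsf v}^2$. The numbers $P_i$ grow only polynomially in $i$. So the sum of these bounds over all light nodes is at most
$$c\,t^2\sum_{i\ge-i_0}P_i^{2\beta+1}2^{-i/2}\le c\,t^2 .$$

Let $F_N$ be the sum of $f$ over the finitely many nodes of depth at most $N$. We have shown that $F_N\le t^{3/2}n^\beta+\frac12F_N+ct^2$. Thus $F_N\le c(t^2+t^{3/2}n^\beta)$ for all $N$. Since $f\ge1$, the tree is finite. $\square$

The following estimate replaces the descent inequality of the extragradient method.

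**Lemma 3.4** *Suppose that a call $\mathrm{Ball}(x,r,n)$ with finite recursion tree is completed and returns $y$. Put $\delta:=3r/\sqrt n$. Then*
$$d^2(y,q)\le\big(d(x,q)+\delta\big)^2-r^2\qquad(\forall q\in M(x,r)). \tag{3.7}$$

*Proof* We use induction on the height of the tree. Put $\delta_k:=3r/\sqrt k$. From $\gamma\le1/4$ and $k\ge9$, one checks that
$$\delta_k^2-\delta_{k+1}^2=\frac{\rho_k^2}{(1+\gamma)^2}\le(1-\gamma)\rho_k^2,\qquad\delta_k\le\rho_k\sqrt{k+1},\qquad2\rho_kr\le\delta_{k+1}^2. \tag{3.8}$$

*Case 1: $q\in Q(x,r)$.* Let $\Phi$ be as in Lemma 2.3, and note that $d^2(\cdot,q)\le\Phi$. We claim that $\Phi\le\delta_k^2$ at the current point before pass $k$. This holds for $k=9$, since $\Phi(x)=r^2=\delta_9^2$.

Suppose that $\Phi(y)\le\delta_k^2$, and let $y':=\pi_{x,r-\rho_k}(y)$. Lemma 2.3 and (3.8) give
$$\Phi(y')\le\max\{\Phi(y),\delta_{k+1}^2\}\le\delta_k^2,\qquad d(y',q)\le\rho_k\sqrt{k+1},\qquad q\in M(y',\rho_k). \tag{3.9}$$

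If pass $k$ consists of tested steps, all of them are accepted. By (3.9), Lemma 3.2(i) applies to each in turn. After $i$ of them, the value of $\Phi$ is at most $\max\{\delta_k^2-i\rho_k^2/18,\ \delta_{k+1}^2\}$. For $i=18$ this equals $\delta_{k+1}^2$.

If pass $k$ is a recursive call returning $z$, put $\delta':=3\rho_k/\sqrt{n_k}=3\gamma\rho_k/(7\sqrt k)$. Then
$$2\delta'd(y',q)+\delta'^2\le\Big(\tfrac67\sqrt{\tfrac{10}9}+\tfrac\gamma{49}\Big)\gamma\rho_k^2\le\gamma\rho_k^2 .$$
The induction hypothesis and (3.8) give $\Phi(z)\le\Phi(y')-(1-\gamma)\rho_k^2\le\delta_{k+1}^2$.

This proves the claim. After the last pass we obtain
$$d^2(y,q)\le d^2(x,q)-r^2+\delta^2, \tag{3.10}$$
which implies (3.7).

*Case 2: $q\notin Q(x,r)$.* Take $z^*$ from Lemma 2.2. Applying (3.10) to $z^*$ gives $d(y,z^*)\le\delta$. By (2.4),
$$d^2(y,q)\le d^2(z^*,q)+2\delta\,d(z^*,q)+\delta^2\le d^2(x,q)-r^2+2\delta\,d(x,q)+\delta^2.\qquad\square$$

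The set $\Gamma$ is closed because $B$ is continuous. Put
$$D_m:=\operatorname{dist}(x_m,\Gamma),\qquad D:=D_0,\qquad b_m:=s_mJ_m^a .$$

**Lemma 3.5** *Under (C1)–(C3), every stage of Algorithm 3.3 is finite, and the following statements hold.*

*(i) Stage $m$ makes at most $c(1+D_m^2/s_m^2)$ calls of Algorithm 3.1 and radial retractions.*

*(ii) We have $b_m\le cD_m^{1-\theta}s_m^\theta$ and $d(g_m,x_{m+1})\le s_m+2^ab_m$. Moreover,*
$$d(x_{m+1},p)\le d(x_m,p)+b_m\qquad(\forall p\in\Gamma). \tag{3.11}$$

*(iii) We have $D_m\le cD$ and $\sum_mb_m\le cD$. There is a constant $c_1$, depending only on $\nu_0$, such that all sets $Q(u_j,j^as_m)$ used in the run lie in $Q(x_0,R)$, where $R:=s_0+c_1D$.*

*Proof* Fix $m$ and $p\in\Gamma$. Put $r_j:=j^as_m$ and $A_j:=d(u_j,p)$. If call $j$ is completed, Lemmas 3.3 and 3.4 give
$$A_{j+1}^2\le\Big(A_j+\frac{r_j}{4j}\Big)^2-r_j^2\le\Big(1+\frac1{4j^2}\Big)A_j^2-\frac{r_j^2}2. \tag{3.12}$$
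Note that $\prod_j(1+1/(4j^2))\le\exp(\pi^2/24)<2$. Iterating (3.12), with $p$ a nearest solution to $x_m$, shows that the completed calls satisfy $\sum_jr_j^2\le4D_m^2$. Hence $J_m$ is finite, $J_m=0$ when $s_m>2D_m$, and
$$J_m^{2a+1}\le4(2a+1)D_m^2/s_m^2. \tag{3.13}$$

(i) For $t=j^a$ and $n=144j^2$, the choice $a=4\beta$ gives $t^{3/2}n^\beta=144^\beta t^2$. By Lemma 3.3, the work of the stage is at most $c\sum_{j\le J_m+1}j^{2a}\le c(J_m+1)^{2a+1}$. Now use (3.13).

(ii) The bound on $b_m$ follows from (3.13). Every radius in the stage is at most $s_m(J_m+1)^a\le s_m+2^ab_m$. The interrupted call has center $x_{m+1}$, so this also bounds $d(g_m,x_{m+1})$. For every $p\in\Gamma$, the first inequality in (3.12) gives $A_{j+1}\le A_j+r_j/(4j)$. Hence
$$d(u_j,p)\le d(x_m,p)+b_m\qquad(1\le j\le J_m+1), \tag{3.14}$$
which includes (3.11).

(iii) If $D=0$, then all $J_m$ vanish and the claims are clear. Otherwise, let $m_0$ be the first index with $s_{m_0}\le2D$. Then $b_m=0$ for $m<m_0$, and $x_m=x_0$ for $m\le m_0$. By (ii), the numbers $\bar D_m:=\max\{D_m,D\}$ satisfy
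$$\bar D_{m+1}\le\bar D_m\big(1+c(s_m/D)^\theta\big).$$
Since $\sum_{m\ge m_0}(s_m/D)^\theta\le c$, we obtain $D_m\le cD$ and then $\sum_mb_m\le cD$. By (3.11) and (3.14), with $p$ a nearest solution to $x_0$, all centers $u_j$ are within $cD$ of $x_0$. All radii are at most $s_0+cD$. This gives the last claim. $\square$

The radius $R$ was obtained without using a Hölder constant or a curvature bound. We can therefore fix these constants now without circularity.

- Let $G:=\max_{z\in Q(x_0,R)}\|Bz\|$.
- Put $R':=R$ for (F1), and $R':=R+\bar hG$ for (F2) and (F3).
- Let $H>0$ be a $\nu$-Hölder constant of $B$ on $Q(x_0,R')$.
- Put $\kappa:=0$ for (F1) and (F2). For (F3), let $-\kappa^2$, with $\kappa\ge0$, be a lower bound for the sectional curvatures on the closed ball of radius $R'$ about $x_0$.

These numbers are finite by compactness and (C3). If $B$ is Hölder on all of $C$, then $H$ may be its global constant. Let $N_m$ be the total number of calls of Algorithm 3.1 and radial retractions in stages $0,\dots,m$.

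**Theorem 3.1** *Let (C1)–(C3) hold and let $\nu_0\le\nu$. Then the sequences $\{g_m\}$ and $\{x_m\}$ of Algorithm 3.3 converge to the same solution of VIP (1.1). For every $m\ge0$,*
$$\operatorname{res}(g_m)\le19Hs_m^\nu+\big(19\kappa G+1/\bar h\big)s_m,\qquad N_m\le c\Big(m+1+\frac{D^2}{s_m^2}\Big). \tag{3.15}$$

*Proof* By Remark 3.1 and Lemma 3.5(iii), every call $\mathrm{Step}(y,\rho,k)$ has $Q(y,\rho)\subset Q(x_0,R)$. For (F1) we have $h\|By\|\le\rho$. For (F2) and (F3), all sizes tried satisfy $h\le\bar h$, because $\rho\le s$. So the assumptions of Lemma 3.1 always hold, and Lemma 3.2(ii) gives the residual bound. The bound on $N_m$ follows by summing Lemma 3.5(i) and using $D_i\le cD$.

The bounded sequence $\{g_m\}$ has a cluster point $u^*\in C$. For every $q\in C$,
$$\langle Bg_m,E_{g_m}^{-1}q\rangle\ge-\operatorname{res}(g_m)\,d(g_m,q).$$
Passing to the limit along a subsequence shows that $u^*\in\Gamma$. Since $d(g_m,x_{m+1})\to0$, the point $u^*$ is also a cluster point of $\{x_m\}$. By (3.11),
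$$\sup_{l\ge m}d(x_l,u^*)\le d(x_m,u^*)+\sum_{i\ge m}b_i .$$
The right side tends to zero along a subsequence. Hence $x_m\to u^*$ and $g_m\to u^*$. $\square$

**Theorem 3.2** *Under the assumptions of Theorem 3.1, let $\varepsilon>0$ and put*
$$K:=\max\Big\{\frac1{s_0},\ \Big(\frac H\varepsilon\Big)^{1/\nu},\ \frac{\kappa G+1/\bar h}\varepsilon\Big\}.$$
*Then there is an index $m$ such that $\operatorname{res}(g_l)\le\varepsilon$ for all $l\ge m$ and*
$$N_m\le c\big(1+\log(s_0K)+D^2K^2\big). \tag{3.16}$$
*Computing $g_m$ takes at most $2N_m$ evaluations of $B$. It takes at most $N_m$ forward steps for (F1), and at most $cN_m\log\log(4+\bar hGK)$ forward steps for (F2) and (F3).*

*Proof* Let $m$ be the first index with $s_m\le38^{-1/\nu_0}/K$. For $l\ge m$, each of the two terms in the residual bound (3.15) is at most $\varepsilon/2$. Since $s_0K\ge1$, we have $m\ge1$, and minimality gives $1/s_m\le cK$. Thus $m\le c(1+\log(s_0K))$, and (3.16) follows from (3.15).

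Algorithm 3.1 evaluates $B$ only at $y$ and at the chosen point $z$. Its bisection needs at most $2+\lceil\log_2(I+1)\rceil$ forward steps. In stages $0,\dots,m$ we have $I\le1+\log_2(1+\bar hG/s_m)$. This gives the remaining counts. $\square$

In the unconstrained case, the theorem takes the following form.

**Corollary 3.1** *Let $C=\mathcal X$, let (C1) and (C3) hold, and run Algorithm 3.3 with (F1) and $\nu_0\le\nu$. Let $H$ be a $\nu$-Hölder constant of $B$ on the ball of radius $s_0+c_1D$ about $x_0$. For every $0<\varepsilon\le Hs_0^\nu$, the algorithm outputs a point $g$ with $\|Bg\|\le\varepsilon$ after at most*
$$c\,(D+s_0)^2(H/\varepsilon)^{2/\nu}$$
*field evaluations, exponential maps, inverse exponential maps, and linear operations and inner products in tangent spaces. In particular, if $B$ is $L$-Lipschitz and $\nu_0=1$, the bound is $c\,L^2(D+s_0)^2/\varepsilon^2$ with an absolute constant $c$.*

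*Proof* Here $K=(H/\varepsilon)^{1/\nu}\ge1/s_0$, so $1+\log(s_0K)\le s_0^2K^2$. Each tested step and each retraction uses a bounded number of the listed operations. $\square$

**Remark 3.2** We record the scope of these results.

(i) Versions (F1) and (F3) use no parallel transport. In all versions, $B$ is evaluated only on $C$.

(ii) For constrained problems we do not obtain a bound that is both explicit and curvature-free. Version (F2) is curvature-free but implicit. Version (F3) is explicit, given the projection, but its bound contains $\kappa G$.

(iii) Lemma 2.2 uses pseudo-monotonicity at solutions of restricted problems. Our proof does not cover the weaker assumption of [6], which concerns only the solutions of (1.1).

(iv) The constants $c$ and $c_1$ produced by the proofs are very large. The results concern the order of complexity, and we make no claim of practical efficiency.

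### 3.2 Error bound and linear convergence

We now add the following condition, which allows more than one solution.

(C4) There is $\mu>0$ such that $\operatorname{dist}(z,\Gamma)\le\operatorname{res}(z)/\mu$ for all $z\in Q(x_0,R)$.

Under (C1), a $\mu$-strongly pseudo-monotone field satisfies this bound on all of $C$. Indeed, for $p\in\Gamma$, $z\in C$ and $v\in N_C(z)$,
$$\mu d^2(z,p)\le-\langle Bz+v,E_z^{-1}p\rangle\le\|Bz+v\|\,d(z,p).$$
Algorithm 3.3 benefits from (C4) without any change and without knowing $\mu$.

**Theorem 3.3** *Let (C1)–(C4) hold with $\nu=1$, and let $u^*$ be the limit in Theorem 3.1. Put $\Lambda:=19(H+\kappa G)+1/\bar h$ and $\chi:=1+\Lambda/\mu$. Then, for all $m\ge0$,*
$$d(g_m,u^*)\le c\,(D+\chi s_0)\,2^{-m},\qquad N_m\le c\Big(\frac{D^2}{s_0^2}+(m+1)\chi^2\Big).$$
*In particular, convergence is $R$-linear in the number of field evaluations. For (F1), it is $R$-linear in the total number of operations, and $\chi=1+19H/\mu$.*

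*Proof* By (C4) and (3.15), $\operatorname{dist}(g_m,\Gamma)\le\Lambda s_m/\mu$. Lemma 3.5(ii) then gives
$$D_{m+1}\le\chi s_m+cD_m^{1-\theta}s_m^\theta .$$
Put $\xi_m:=D_m/s_m$. By Young's inequality and $\chi\ge1$,
$$\xi_{m+1}\le2\chi+c\,\xi_m^{1-\theta}\le\tfrac12\xi_m+c\chi .$$
Hence $\xi_m\le2^{-m}\xi_0+c\chi$. Summing Lemma 3.5(i) gives the bound on $N_m$.

It also follows that $D_m$ and $b_m$ are at most $c(\xi_0+\chi)s_m$. Let $p$ be a nearest solution to $x_{m+1}$. By (3.11), $d(u^*,p)\le D_{m+1}+\sum_{i>m}b_i$. Therefore
$$d(g_m,u^*)\le s_m+2^ab_m+2D_{m+1}+\sum_{i>m}b_i\le c(\xi_0+\chi)s_m.\qquad\square$$

## 4 Two examples

This section shows why the results above cannot be read off from [1]. The proofs there place several comparison triangles in one plane and treat transported tangent vectors as differences of their vertices. The comparison theorems do not justify this.

In both examples $C=\mathcal X$, and $B$ is smooth, globally Lipschitz and pseudo-monotone with exactly one zero. We use the fact that a monotone field multiplied by a positive function is pseudo-monotone.

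Algorithm numbers in this section refer to [1], as do the symbols $g_m$, $r_m$ and $\vartheta_m$. We write $\bar\nu,\bar\beta,\bar\sigma$ for the parameters $\nu,\beta,\sigma$ of that paper and allow any admissible values. We make the admissible choice $\varpi_m=1$, $\mu_m=0$. The step size rule of [1] then reads
$$\vartheta_{m+1}=\min\Big\{\frac{\bar\nu\,d(g_m,r_m)}{\|\mathrm{PT}_{r_m,g_m}Bg_m-Br_m\|},\ \vartheta_m\Big\}, \tag{4.1}$$
where a quotient with zero denominator is $+\infty$.

On the hyperbolic plane $\mathbb H^2$, let $\tau$ be the distance from a point $o$. Let $Z$ be the Killing field of rotations about $o$, so that $\|Z\|=\sinh\tau$.

**Example 4.1** *Each of Algorithms 3.1–3.4 of [1] can fail to converge to the solution on $\mathbb H^2$.*

Fix a smooth function $\zeta$ with $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[2,\infty)$. For $t\ge0$, put $V_t:=\tau\partial_\tau+t\zeta(\tau)Z$. Since $Z$ is a Killing field,
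$$\langle\nabla_vV_t,v\rangle\ge\big(1-t\max|\zeta'|\sinh2\big)\|v\|^2 .$$
So $V_t$ is monotone for $0\le t\le t_0$, if $t_0>0$ is small. Its only zero is $o$.

Let $\lambda$ be the size of the first step. Thus $\lambda=\vartheta_0$ for Algorithm 3.1, and $\lambda=\bar\beta\vartheta_0$ for the other three. Take $T>2$ and put $B:=\psi(\tau)V_t$. Here $\psi$ is smooth and positive, constant near $0$, equal to $1/\tau$ for large $\tau$, and chosen so that
$$\|B\|=(T-1)/\lambda\quad\text{on the circles }\tau=1\text{ and }\tau=T .$$
Outside a compact set $B=\partial_\tau$, whose covariant derivative has norm $\coth\tau$. So $B$ is globally Lipschitz.

Start with $\tau(g_0)=T$. Then $r_0$ lies on the same ray from $o$, with $\tau(r_0)=1$. The vectors $Br_0$ and $\mathrm{PT}_{r_0,g_0}Bg_0$ have equal norms and form the angle $\varphi:=\arctan(t\sinh1)$. The quotient in (4.1) equals $\bar\nu\lambda/(2\sin(\varphi/2))$. After decreasing $t_0$, independently of $T$, we have $\vartheta_1=\vartheta_0$.

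The half-spaces in Algorithms 3.1–3.3 are all of $\mathbb H^2$, because their defining vectors vanish. In all four algorithms, $g_1$ is reached from $g_0$ along a geodesic that makes the angle $\varphi$ with the direction to $o$. Its length $b$ is, respectively,
$$\bar\beta(T-1),\qquad\frac{T-1}{\bar\beta},\qquad\frac{\bar\sigma}{\bar\beta}(T-1)\cos\varphi,\qquad\bar\sigma(T-1)\cos\varphi .$$
The parameter ranges of [1] give $0<b<2(T-1)$ in each case. By the hyperbolic law of cosines, $\tau(g_1)=T$ exactly when
$$\tanh(b/2)=\tanh T\cos\varphi. \tag{4.2}$$
For $t=0$, the left side of (4.2) is smaller than the right. For $t=t_0$ and $T\to\infty$, the left side tends to $1$ and the right side tends to $\cos\varphi<1$. So for large $T$, some $t\in(0,t_0)$ satisfies (4.2).

The field $B$ is invariant under rotations about $o$. By induction, $\vartheta_m=\vartheta_0$ and $d(g_m,o)=T$ for all $m$. Hence Theorems 3.1–3.4 of [1] do not hold as stated.

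**Example 4.2** *The descent inequality [1, (3.42)] for Algorithm 3.5 fails on $\mathbb H^2\times\mathbb R$.*

Fix $w\in\mathbb H^2$ with $\tau(w)=T>0$, and let $\hat Z:=Z(w)/\sinh T$. For $0<\epsilon<1$, consider the field
$$V(w',t):=\Big(\frac{\bar\nu\epsilon}{2\sinh T}Z(w'),\ t\Big).$$
It is monotone, and its only zero is $p=(o,0)$. Put $g_0:=(w,1)$ and $r_0:=E_{g_0}(-(1-\epsilon)Vg_0)$. The real coordinate of $r_0$ is $\epsilon$.

Let $B:=\psi V$, where $\psi$ is smooth and positive, equals $\exp(-d^2(\cdot,p))$ outside a compact set, and satisfies
$$\vartheta_0\psi(g_0)=1-\epsilon,\qquad\vartheta_0\psi(r_0)=1/\epsilon .$$
Then $B$ is globally Lipschitz, and $r_0$ is the point computed in Step 1 of Algorithm 3.5. As $\epsilon\to0$,
$$r_0\to(w,0),\qquad\vartheta_0\mathrm{PT}_{r_0,g_0}Bg_0\to(0,1),\qquad\vartheta_0Br_0\to(\bar\nu\hat Z/2,\,1).$$
So $\vartheta_1=\vartheta_0$ for small $\epsilon$, and $g_1\to(E_w(-\bar\nu\hat Z/2),0)$. The distance from this limit to $p$ is
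$$\operatorname{arcosh}\big(\cosh T\cosh(\bar\nu/2)\big)=T+\log\cosh(\bar\nu/2)+o(1)\qquad(T\to\infty).$$
For large $T$ this exceeds $d(g_0,p)=\sqrt{T^2+1}$. Thus $d(g_1,p)>d(g_0,p)$ for large $T$ and small $\epsilon$. In contrast, [1, (3.42)] asserts that $d^2(g_1,p)\le d^2(g_0,p)-(1-\bar\nu^2)d^2(g_0,r_0)$. This example refutes that inequality only; it does not decide whether the algorithm converges.

**Remark 4.1** Both fields satisfy (C1)–(C3) with $\nu=1$, so Theorem 3.1 and Corollary 3.1 of the present paper apply to them.

## 5 Conclusions

We have given a multiscale forward algorithm that converges on every finite-dimensional Hadamard manifold, for solvable variational inequalities with pseudo-monotone fields that are Hölder on bounded sets. It needs only a lower bound for the Hölder exponent. Without constraints, its total number of elementary operations has the order of the Euclidean extragradient bound, with a constant independent of the manifold. For Lipschitz fields with an error bound, it converges linearly.

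Three questions remain open here. The first is whether the curvature term can be removed for projected steps. The second is whether the same operation count is possible under the weaker assumption of [6]. The third is whether the recursion has a variant with moderate constants.
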